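\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\Bn}{\mathbb B_n}

\begin{document}

\title{An elementary proof of the Bernstein--von Mises theorem for one-step
posteriors in causal mediation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the semiparametric Bernstein--von
Mises theorem for the one-step posterior, as stated by Zhang and Daniels (2026)
for causal mediation and by Yiu, Fong, Holmes and Rousseau (2025) in general.
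The proof takes a Gaussian limit for one fixed function, the true influence
function. The error from using a posterior draw in its place is controlled by
a variance formula and an inequality obtained by resampling each observation
with probability one half. No covering numbers, uniform normal approximations
or exponential moment bounds are needed. The argument also shows that both
envelope conditions can be deleted from the theorem.
\end{abstract}

\section{Introduction}

Mediation analysis asks how much of a treatment effect passes through an
intermediate variable. The usual answer splits the effect into a natural direct
effect (NDE) and a natural indirect effect (NIE) \citep{RG92}. Bayesian
nonparametric models are well suited to the conditional distributions on which
these effects depend, but smoothing by the prior can spoil the frequentist
coverage of the resulting credible intervals.

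\citet{YFHR25} address this difficulty by adding to each posterior draw an
average of its influence function, weighted by the Bayesian bootstrap of
\citet{Rubin81}. They prove a Bernstein--von Mises (BvM) theorem for this
\emph{one-step posterior}. \citet{ZD26} apply the construction to mediation
with a post-treatment confounder and missing data, using an enriched Dirichlet
process mixture (EDPM). Their main result, Theorem~4.3, gives the BvM property
under their Assumption~8. It is the specialization of the theorem of
\citet{YFHR25}, on which they rely for the passage from the assumption to the
Gaussian limit.

The difficulty in this passage is that the influence function is drawn from a
posterior fitted to the same observations at which it is evaluated. If the
draws stay in a fixed Donsker class, the exchangeable bootstrap theorem of
\citet{PW93} is available. For classes that change with the sample size, as
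they do here, the established tool is the uniform limit theory of
\citet{RV20,RV21}. It has three stages: a uniform law of large numbers for the
squared functions \citep[Lemma~11]{RV20}, a normal approximation uniform over
the class \citep[Lemmas~1--2]{RV21}, and exponential moment bounds that give
convergence of Laplace transforms \citep[Lemmas~3--4]{RV21}. This theory
requires envelope functions. The recent application by \citet{SW26} keeps the
same choice between a Donsker condition and envelope conditions.
\citet{Rosa26} avoids Laplace transforms by Stein's method, but treats plug-in
posteriors and a different correction.

This paper proves the theorem without that theory. The corrected draw differs
from a bootstrap average of the true influence function by three terms. Two are
small by assumption, and the third is bounded in mean by the empirical $L_2$
norm of the error in the influence function. The key observation is that this
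norm is small automatically. If it were large, replacing a random half of the
observations by fresh ones would, with probability bounded below, make the
empirical process large. But the new sample has the same distribution as the
old one, and its empirical process is small by assumption.

The ingredients are classical. Exchanging observations with an independent copy
is the symmetrization device of empirical process theory
(\citealp{GZ84}; \citealp[Section~2.3]{VW96}). Bounding the coefficients of a
random-sign sum by its tail goes back to \citet{PZ32}; see
\citet[Chapter~4]{LT91}. The Gaussian limit for a fixed function is the
Bayesian bootstrap central limit theorem
(\citealp{Lo87}; \citealp[equation~(2.4)]{RV21}), and we include a proof. Our
contribution is to combine these into a direct argument, which also removes the
envelope conditions.

Section~\ref{sec:setup} sets out the estimands and the correction.
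Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:disc}
discusses its scope. The complete proof is in Appendix~\ref{app}.

\section{Causal Estimands and the One-Step Posterior}\label{sec:setup}

\subsection{Observed Data and Notation}

In the setting of \citet{ZD26}, a subject has baseline covariates $C$, a binary
treatment $Z$, a post-treatment confounder $V$, a mediator $M$ and an outcome
$Y$. With $S$ indicating that both $Y$ and $V$ are recorded, the observation is
$O=(SY,M,SV,Z,C,S)$. We write $P$ for a candidate law of $O$ and $P_0$ for the
true law; these are their $P_{O'}$ and $P_{O',0}$. The target $\chi(P)$ is the
functional that identifies a counterfactual mean $\E[Y_{z,M_{z'}}]$, and
\[
 \mathrm{NDE}=\E[Y_{1,M_0}]-\E[Y_{0,M_0}],\qquad
 \mathrm{NIE}=\E[Y_{1,M_1}]-\E[Y_{1,M_0}].
\]

Our argument uses only the following structure, so it covers the single-world
case $z=z'$ and the cross-world case $z\ne z'$ together. The observations
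$O_1,O_2,\dots$ are i.i.d.\ from $P_0$ on a measurable space $\mathcal X$. The
model $\mathcal P$ is a measurable space containing $P_0$, and the posterior
$\Pi(\cdot\mid O_{1:n})$ is a probability kernel to $\mathcal P$. The
functional $\chi$ and its influence function $(P,o)\mapsto\dot\chi_P(o)$ are
real-valued and measurable. Writing $P[h]=\int h\,dP$ and
$\|h\|_P=P[h^2]^{1/2}$, we have, as for any influence function,
\[
 P_0[\dot\chi_{P_0}]=0,\qquad \|\dot\chi_{P_0}\|_{P_0}<\infty .
\]

Let $\Pn$ be the empirical measure and $\Gn=\sqrt n(\Pn-P_0)$. For laws
$\mu,\nu$ on $\mathbb R$, the distance $d_{BL}(\mu,\nu)$ is the supremum of
$|\mu[\varphi]-\nu[\varphi]|$ over $1$-Lipschitz functions
$\varphi:\mathbb R\to[-1,1]$. Statements about suprema that may fail to be
measurable are understood in outer probability, denoted $\Pr^*$.

\subsection{One-Step Posterior Correction}

Draw $P$ from $\Pi(\cdot\mid O_{1:n})$. Independently of $P$ and the data, draw
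Bayesian bootstrap weights
$\omega=(\omega_1,\dots,\omega_n)\sim\mathrm{Dirichlet}(1,\dots,1)$. The
corrected draw and the centering sequence are
\[
 \tilde\chi=\chi(P)+\sum_{i=1}^n\omega_i\dot\chi_P(O_i),\qquad
 \hat\chi_n=\chi(P_0)+\Pn[\dot\chi_{P_0}].
\]
We write $\mathcal L_{\Pi\times\Pi_{BB}}(\cdot\mid O_{1:n})$ for laws under
this scheme given the data. The second-order remainder and the error in the
influence function are
\[
 r_2(P_0,P)=\chi(P_0)-\chi(P)-P_0[\dot\chi_P],\qquad
 h_P=\dot\chi_P-\dot\chi_{P_0}.
\]

\section{Semiparametric Theory}\label{sec:theory}

\subsection{Main Theoretical Result: The Bernstein--von Mises Theorem without
Envelopes}

We keep the labels used by \citet{YFHR25} and \citet{ZD26}.

\begin{assumption}\label{ass}
For some measurable sets $\tilde H_n\subseteq\mathcal P$, we have
$\Pi(\tilde H_n\mid O_{1:n})\to1$ in $P_0$-probability and
\begin{itemize}
\item[\textup{(a)}] $\sup_{P\in\tilde H_n}\sqrt n\,|r_2(P_0,P)|\to0$;
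\item[\textup{(b)}] $\sup_{P\in\tilde H_n}\|h_P\|_{P_0}\to0$;
\item[\textup{(c*)(i)}] $\sup_{P\in\tilde H_n}|\Gn[h_P]|\to0$ in
$P_0$-probability.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm}
If Assumption~\ref{ass} holds, then
\[
 d_{BL}\Bigl(\mathcal L_{\Pi\times\Pi_{BB}}
 \bigl(\sqrt n(\tilde\chi-\hat\chi_n)\mid O_{1:n}\bigr),\
 \mathcal N\bigl(0,\|\dot\chi_{P_0}\|_{P_0}^2\bigr)\Bigr)\to0
 \quad\text{in $P_0$-probability.}
\]
\end{theorem}

\noindent
The proof is given in Appendix~\ref{app}. Assumption~8 of \citet{ZD26} consists
of Assumption~\ref{ass} and a further condition, (c*)(ii), which asks that the
classes $\{\dot\chi_P:P\in\tilde H_n\}$ have envelopes $G_n$ with
\[
 \lim_{K\to\infty}\limsup_{n\to\infty}P_0\bigl[G_n^2\mathbf 1\{G_n^2>K\}\bigr]=0,
 \qquad P_0[G_n^4]=o(n).
\]
Theorem~\ref{thm} therefore contains their Theorem~4.3.

\subsection{Discussion on the Hypotheses}

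\begin{remark}[The envelope condition is a real restriction]
Let $\chi(P)$ be the mean of a real observation with finite variance and
infinite fourth moment under $P_0$. Then $\dot\chi_P(o)=o-\chi(P)$, the
remainder vanishes and $h_P$ is constant. Assumption~\ref{ass} holds for any
posterior that is consistent for the mean, while every envelope has
$P_0[G_n^4]=\infty$.
\end{remark}

\begin{remark}[The Donsker case]
\citet{YFHR25} also allow (c*) to be replaced by the condition that the classes
$\{\dot\chi_P:P\in\tilde H_n\}$ eventually lie in one $P_0$-Donsker class. That
class remains Donsker when $\dot\chi_{P_0}$ is added, and its asymptotic
equicontinuity together with (b) gives (c*)(i). Both versions of their theorem
thus follow from Theorem~\ref{thm}.
\end{remark}

\begin{remark}[Direct and indirect effects]
Both $r_2$ and $h_P$ are linear in $(\chi,\dot\chi)$. If Assumption~\ref{ass}
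holds for each counterfactual mean, then it holds for the NDE and NIE on the
intersection of the corresponding sets. Theorem~\ref{thm} then applies to these
contrasts, provided that both terms of a contrast use the same draw
$(P,\omega)$.
\end{remark}

\begin{remark}[Discrepant sample sizes]
The proof uses the posterior only through the mass it gives to $\tilde H_n$. It
is unchanged if the posterior and the conditional laws are based on a larger
data set containing $O_{1:n}$, with $\omega$ independent of that data set and of
$P$. This allows the model to be fitted with additional subjects or partially
observed records.
\end{remark}

\section{Discussion}\label{sec:disc}

Conditions (a), (b) and (c*)(i) are the usual conditions for asymptotic
linearity of a frequentist one-step estimator, imposed uniformly on a set of
high posterior mass. Theorem~\ref{thm} shows that the Bayesian bootstrap
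correction needs nothing more.

Like Theorem~4.3 of \citet{ZD26}, the result is conditional on its assumption.
Their derivation of an explicit influence function and their argument that the
EDPM posterior satisfies the assumption are separate claims, which we neither
use nor confirm. In such a verification the envelope condition can now be
omitted, while posterior concentration and the other three conditions must
still be checked. One point needs care. Their sets $\tilde H_n$ confine the
unidentified copula correlation $\rho$ to a shrinking interval. If $\rho$ is
drawn from a fixed nondegenerate prior, these sets cannot have mass tending to
one, so that verification should be read with $\rho$ held fixed.

\begin{thebibliography}{99}

\bibitem[Gin\'e and Zinn(1984)]{GZ84}
Gin\'e, E. and Zinn, J. (1984). Some limit theorems for empirical processes.
\emph{Annals of Probability} 12, 929--989.

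\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.

\bibitem[Lo(1987)]{Lo87}
Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap.
\emph{Annals of Statistics} 15, 360--375.

\bibitem[Paley and Zygmund(1932)]{PZ32}
Paley, R. E. A. C. and Zygmund, A. (1932). A note on analytic functions in the
unit circle. \emph{Proceedings of the Cambridge Philosophical Society} 28,
266--272.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{PW93}
Pr{\ae}stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps
of the general empirical process. \emph{Annals of Probability} 21, 2053--2086.

\bibitem[Ray and van der Vaart(2020)]{RV20}
Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference.
\emph{Annals of Statistics} 48, 2999--3020.

\bibitem[Ray and van der Vaart(2021)]{RV21}
Ray, K. and van der Vaart, A. (2021). On the Bernstein--von Mises theorem for
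the Dirichlet process. \emph{Electronic Journal of Statistics} 15, 2224--2246.

\bibitem[Robins and Greenland(1992)]{RG92}
Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for
direct and indirect effects. \emph{Epidemiology} 3, 143--155.

\bibitem[Rosa(2026)]{Rosa26}
Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's
method. arXiv:2609.37939.

\bibitem[Rubin(1981)]{Rubin81}
Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Annals of Statistics} 9,
130--134.

\bibitem[Schmidt and Wikle(2026)]{SW26}
Schmidt, T. M. and Wikle, N. B. (2026). Calibrated Bayesian inference for
stochastic intervention effects. arXiv:2608.02924.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

\bibitem[Yiu et~al.(2025)]{YFHR25}
Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior
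corrections. \emph{Journal of the Royal Statistical Society, Series B} 87,
1025--1054. We refer to Assumption~1 and Theorem~2 as stated in
arXiv:2306.06059 (June 2023).

\bibitem[Zhang and Daniels(2026)]{ZD26}
Zhang, Y. and Daniels, M. J. (2026). A case study of causal mediation using
Bayesian nonparametrics and semiparametric corrections. arXiv:2606.20148.

\end{thebibliography}

\appendix

\section{Proof of the Semiparametric Bernstein--von Mises Theorem}\label{app}

Let $\E_\omega$ denote expectation over the weights alone, and put
\[
 \Bn[h]=\sqrt n\sum_{i=1}^n\Bigl(\omega_i-\frac1n\Bigr)h(O_i).
\]
We deduce the theorem from two lemmas, which are proved in
Section~\ref{app:lemmas}. The only limit theorems used are the strong law of
large numbers, L\'evy's continuity theorem and Slutsky's lemma.

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $f=\dot\chi_{P_0}$. Since $P_0[f]=0$, we have
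$\chi(P)-\chi(P_0)=-P_0[h_P]-r_2(P_0,P)$, and hence
\begin{equation}\label{eq:dec}
 \sqrt n(\tilde\chi-\hat\chi_n)-\Bn[f]
 =\Bn[h_P]+\Gn[h_P]-\sqrt n\,r_2(P_0,P).
\end{equation}

Fix $\delta>0$, and take $n$ so large that the suprema in (a) and (b) are at
most $\delta$. By (c*)(i) and Lemma~\ref{lem:norm}, there are events of
probability tending to one on which
\[
 |\Gn[h_P]|\le\delta\quad\text{and}\quad\|h_P\|_{\Pn}\le6\delta
 \qquad\text{for all }P\in\tilde H_n .
\]
On these events, \eqref{eq:dec} and Lemma~\ref{lem:bb}(i) give
\[
 \E_\omega\bigl|\sqrt n(\tilde\chi-\hat\chi_n)-\Bn[f]\bigr|\le8\delta
 \qquad\text{for all }P\in\tilde H_n .
\]
Thus, for a $1$-Lipschitz $\varphi:\mathbb R\to[-1,1]$, the
$\omega$-expectations of $\varphi(\sqrt n(\tilde\chi-\hat\chi_n))$ and
$\varphi(\Bn[f])$ differ by at most $8\delta$ if $P\in\tilde H_n$, and by at
most $2$ otherwise. As $\omega$ is independent of $P$ and the data, integrating
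over the posterior yields
\[
 d_{BL}\Bigl(\mathcal L_{\Pi\times\Pi_{BB}}
 \bigl(\sqrt n(\tilde\chi-\hat\chi_n)\mid O_{1:n}\bigr),\
 \mathcal L\bigl(\Bn[f]\mid O_{1:n}\bigr)\Bigr)
 \le8\delta+2\,\Pi(\tilde H_n^c\mid O_{1:n}).
\]
The last term tends to zero in probability and $\delta$ is arbitrary, so the
left side tends to zero in probability. By Lemma~\ref{lem:bb}(ii),
$\mathcal L(\Bn[f]\mid O_{1:n})$ converges almost surely to
$\mathcal N(0,\|f\|_{P_0}^2)$ in $d_{BL}$, which metrizes weak convergence. The
triangle inequality finishes the proof.
\end{proof}

\subsection{Supplementary Lemmas}\label{app:lemmas}

\begin{lemma}[The empirical process controls the empirical norm]\label{lem:norm}
Let $\delta>0$, and let $\mathcal H$ be any class of measurable real functions
with $\|h\|_{P_0}\le\delta$ for all $h\in\mathcal H$. Then, for every $n$,
\[
 {\Pr}^*\Bigl(\sup_{h\in\mathcal H}\|h\|_{\Pn}>6\delta\Bigr)
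 \le8\,{\Pr}^*\Bigl(\sup_{h\in\mathcal H}|\Gn[h]|>\delta\Bigr).
\]
\end{lemma}

\begin{proof}
For $x\in\mathcal X^n$, write $\|h\|_x$ and $\mathbb G_x[h]$ for the empirical
norm and the empirical process at the sample $x$. Let $A$ be any measurable set
containing $\{x:\sup_h|\mathbb G_x[h]|>\delta\}$.

\smallskip\noindent\textbf{Step 1 (Resampling).}
Take $x'\sim P_0^n$ and, independently, i.i.d.\ uniform signs
$\epsilon_1,\dots,\epsilon_n$. Define a sample $u$ by $u_i=x_i$ if
$\epsilon_i=1$ and $u_i=x_i'$ if $\epsilon_i=-1$. For fixed $x$, let
$q(x)=\Pr(u\in A)$. If $x$ is itself drawn independently from $P_0^n$, then
$u\sim P_0^n$. By Fubini's theorem $q$ is measurable with mean $P_0^n(A)$, so
Markov's inequality gives
\[
 P_0^n(q>1/8)\le8P_0^n(A).
\]
It suffices to show that $q(x)>1/8$ whenever $\|h\|_x>6\delta$ for some
$h\in\mathcal H$; the lemma then follows by taking the infimum over $A$.

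\smallskip\noindent\textbf{Step 2 (Second and fourth moments).}
Fix such $x$ and $h$. Since $\E\|h\|_{x'}^2\le\delta^2$, we have
$\|h\|_{x'}\le2\delta$ with probability at least $3/4$. Fix any $x'$ with this
property, so that only the signs are random. Then
\[
 T:=\mathbb G_u[h]=c+\sum_{i=1}^n\epsilon_id_i,\qquad
 c=\frac{\mathbb G_x[h]+\mathbb G_{x'}[h]}2,\qquad
 d_i=\frac{h(x_i)-h(x_i')}{2\sqrt n}.
\]
By the triangle inequality,
$s:=(\sum_id_i^2)^{1/2}\ge(\|h\|_x-\|h\|_{x'})/2>2\delta$. Expanding the powers
of $T$,
\[
 \E_\epsilon T^2=c^2+s^2>4\delta^2,\qquad
 \E_\epsilon T^4\le c^4+6c^2s^2+3s^4\le3(\E_\epsilon T^2)^2 .
\]
As in the Paley--Zygmund argument, the Cauchy--Schwarz inequality now gives
\[
 \tfrac34\,\E_\epsilon T^2
 \le\E_\epsilon\bigl[T^2\mathbf 1\{|T|>\delta\}\bigr]
 \le\sqrt3\;\E_\epsilon T^2\;{\Pr}_\epsilon(|T|>\delta)^{1/2},
\]
so ${\Pr}_\epsilon(|T|>\delta)\ge3/16$. Since $|T|>\delta$ implies $u\in A$,
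averaging over $x'$ gives $q(x)\ge\frac34\cdot\frac3{16}=\frac9{64}>\frac18$.
\end{proof}

\begin{lemma}[Bayesian bootstrap of a single function]\label{lem:bb}\leavevmode
\begin{itemize}
\item[\textup{(i)}] For every sample and every real function $h$,
$\E_\omega|\Bn[h]|\le\|h\|_{\Pn}$.
\item[\textup{(ii)}] If $P_0[f]=0$ and $\sigma^2=P_0[f^2]<\infty$, then for
almost every sequence $O_1,O_2,\dots$, the law
$\mathcal L(\Bn[f]\mid O_{1:n})$ converges weakly to $\mathcal N(0,\sigma^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The Dirichlet weights have mean $1/n$ and covariances
$(n\mathbf 1\{i=j\}-1)/\{n^2(n+1)\}$. Hence
\[
 \bigl(\E_\omega|\Bn[h]|\bigr)^2\le\E_\omega\bigl[\Bn[h]^2\bigr]
 =\frac n{n+1}\bigl(\Pn[h^2]-\Pn[h]^2\bigr)\le\|h\|_{\Pn}^2 .
\]

(ii) By the strong law, almost every sequence satisfies $\Pn[f]\to0$ and
$\Pn[f^2]\to\sigma^2$. Fix such a sequence. Then
$f(O_n)^2/n=\Pn[f^2]-\frac{n-1}n\mathbb P_{n-1}[f^2]\to0$, and therefore
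$\max_{j\le n}f(O_j)^2/n\to0$. The numbers $a_j=(f(O_j)-\Pn[f])/\sqrt n$,
$j\le n$, thus satisfy
\[
 \sum_ja_j=0,\qquad\sum_ja_j^2\to\sigma^2,\qquad\max_j|a_j|\to0 .
\]
Represent the weights as $\omega_j=\xi_j/(n\bar\xi_n)$, where the $\xi_j$ are
independent standard exponential variables with average $\bar\xi_n$. Then
$\Bn[f]=\bar\xi_n^{-1}\sum_ja_j\xi_j$. For fixed real $t$, the expansion
$-\log(1-w)=w+w^2/2+O(|w|^3)$ near zero gives
\[
 \E\,e^{\mathrm it\sum_ja_j\xi_j}
 =\prod_j(1-\mathrm ita_j)^{-1}
 =\exp\Bigl\{-\frac{t^2}2\sum_ja_j^2
 +O\Bigl(\max_j|a_j|\sum_ja_j^2\Bigr)\Bigr\}
 \to e^{-t^2\sigma^2/2}.
\]
Since $\bar\xi_n\to1$, L\'evy's theorem and Slutsky's lemma give the claim.
\end{proof}

\end{document}
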